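# The Complexity of Verifying the Characteristic Cone Constraint Qualification in Robust Vector SOS-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sum of squares optimality conditions for robust vector SOS-convex optimization rest on a robust-type characteristic cone constraint qualification. We determine how the difficulty of verifying it depends on the uncertainty set. The constraints are assumed to be consistent and of fixed degree, and the uncertainty set is a fixed compact spectrahedron with a strictly feasible rational description. The answer is governed by one geometric invariant $\nu\in\{0,1,\dots,\infty\}$ of this set. If $\nu=0$, as for ellipsoids and polytopes, the qualification is equivalent to the feasibility of one explicit semidefinite program. If $\nu>0$, as for a half-disc, deciding it is complete for the universal theory of the reals, already for convex quadratic constraints. For affine constraints the problem lies in $\exists\mathbb R\cap\forall\mathbb R$ if $\nu$ is finite and is co-NP-hard if $\nu$ is infinite. The hard instances have coefficients in a fixed number field. As a consequence, it is co-NP-hard to decide whether a linear image of a spectrahedral cone is closed.

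**Keywords** SOS-convex polynomial optimization · Robust optimization · Constraint qualification · Nice cones · Computational complexity

**Mathematics Subject Classification** 90C22 · 90C29 · 90C46 · 90C60

## 1 Introduction

SOS-convex polynomials [1, 6] are the polynomials whose convexity has a sum of squares proof. Optimization problems built from them have exact semidefinite programming (SDP) relaxations [12]. Much of this theory survives when the data are uncertain: see [9] for scalar problems, [5] for multiobjective problems with uncertain constraints, and [10] for two-stage problems.

Sun, Tan and Teo [23] treat vector problems whose objectives and constraints both depend on parameters ranging over spectrahedra. They characterize robust weakly efficient solutions by a sum of squares condition and linear matrix inequalities. Their hypothesis is the robust-type characteristic cone constraint qualification (RCCCQ) of Jeyakumar and Li [8], which asks that a certain cone be closed. Its purpose is to cover systems without a Slater point. The conclusion of their theorem can be tested by SDP, but the hypothesis is checked in [23] only in small examples, by computing the cone by hand. This raises a question: *can (RCCCQ) itself be tested by SDP, and for which uncertainty sets?*

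The closest earlier work concerns conic linear systems. Pataki [17, 19] characterized closedness for systems over *nice* cones, using a condition that goes back to Borwein and Wolkowicz [4]. He deduced that, for semidefinite systems, the property lies in NP ∩ co-NP in the real number model. Liu and Pataki [14] characterized closedness for arbitrary cones by facial reduction sequences. These results do not settle our question. The constraints in [23] are nonlinear, and the relevant cone is the *dual* of a spectrahedral cone, which need not be nice. We know of no earlier hardness result for (RCCCQ).

We attach to an uncertainty set $\mathcal V$ a number $\nu(\mathcal V)$ that counts the extreme rays lost in certain projections of the cone over $\mathcal V$. It vanishes exactly when the dual cone is nice. For consistent systems of fixed degree over a fixed compact spectrahedron, under the conventions of Sect. 2, we prove the following classification of the problem of deciding (RCCCQ).

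| $\nu(\mathcal V)$ | Examples | Affine constraints | SOS-convex constraints |
|---|---|---|---|
| $0$ | ellipsoids, polytopes, their products | one SDP | one SDP |
| finite and positive | half-disc, lens | in $\exists\mathbb R\cap\forall\mathbb R$ | $\forall\mathbb R$-complete |
| $\infty$ | $3\times3$ correlation matrices | co-NP-hard | $\forall\mathbb R$-complete |

The first row extends Pataki's criterion to polynomial constraints and turns it into a single SDP. The other rows are the main contribution. They show that every failure of niceness causes hardness for quadratic constraints, and they locate the different boundary for affine constraints. The hardness cannot be blamed on (RCCCQ) being too strong, because it also holds for the weakest qualification under which the theorem of [23] is valid for all objectives.

Section 2 fixes the setting. Section 3 introduces $\nu$ and proves the upper bounds, and Sect. 4 proves the lower bounds.

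## 2 Preliminaries

We write $\operatorname{ri}$, $\operatorname{aff}$ and $\operatorname{cone}$ for the relative interior, the affine hull and the convex conical hull. The dual of a cone $Q$ is $Q^*$, and $\operatorname{lin}Q:=Q\cap-Q$. Throughout, $d\ge2$ is a fixed even integer, and $\Sigma_d^2[x]$ is the cone of sums of squares of degree at most $d$. Standard facts on semialgebraic sets are used as in [3].

**Definition 2.1** [1, 6] A polynomial $f$ is *SOS-convex* if $f(x)-f(y)-\nabla f(y)^\top(x-y)$ is a sum of squares in $(x,y)$.

Convex quadratic functions are SOS-convex. A nonnegative SOS-convex polynomial attains its minimum [2] and is therefore a sum of squares [6, Lemma 8].

As in [23], consider
$$
\text{(UP)}\qquad \min_{x\in\mathbb R^n}\{(f_1(x,u_1),\dots,f_p(x,u_p))\mid g_j(x,v_j)\le0,\ j=1,\dots,m\},
$$
where $u_i\in\mathcal U_i$ and $v_j\in\mathcal V_j$ range over nonempty compact spectrahedra. The functions are affine in the uncertain parameter. For each admissible value of that parameter, they are SOS-convex polynomials of degree at most $d$ in $x$. We write
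$$
g_j(x,v)=\langle(1,v),G_j(x)\rangle,\qquad G_j=(g_j^0,\dots,g_j^k),
$$
where $k$ may depend on $j$. A constraint is *certain* if $g_j^1=\dots=g_j^k=0$.

The robust feasible set
$$
\mathcal F:=\{x\mid g_j(x,v)\le0\text{ for all }v\in\mathcal V_j\text{ and all }j\}
$$
is assumed nonempty. Put $F_i(x):=\max_{u\in\mathcal U_i}f_i(x,u)$. A point $\bar x\in\mathcal F$ is *robust weakly efficient* if no $x\in\mathcal F$ satisfies $F_i(x)<F_i(\bar x)$ for all $i$.

Each uncertainty set of a constraint is given as $\mathcal V=\{v\mid B(1,v)\succeq0\}$. Here $B(\lambda)=\sum_{l=0}^k\lambda^lB^l$ has rational symmetric coefficients, and we assume that $B(1,v)\succ0$ for some $v$. After appending the $1\times1$ block $\lambda^0$ to $B$, compactness and SDP duality give
$$
C:=\mathbb R_+(\{1\}\times\mathcal V)=\{\lambda\mid B(\lambda)\succeq0\},\qquad K:=C^*=\{B^*(W)\mid W\succeq0\},\tag{1}
$$
where $B^*$ is the adjoint of $B$. We identify $K$ with the cone of affine functions that are nonnegative on $\mathcal V$. With $C_j,K_j$ defined from $\mathcal V_j$, we have $\mathcal F=\{x\mid -G_j(x)\in K_j\text{ for all }j\}$.

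Define two convex cones of affine functions $\ell$ on $\mathbb R^n$:
$$
\mathcal M:=\Big\{\ell\ \Big|\ \ell\le\sum_j\langle\lambda_j,G_j\rangle\text{ on }\mathbb R^n\text{ for some }\lambda_j\in C_j\Big\},\qquad
\mathcal N:=\{\ell\mid\ell\le0\text{ on }\mathcal F\}.
$$
If $a^\top x-b$ is identified with $(a,b)$, then $\mathcal M$ is the characteristic cone $\bigcup_{\tau_j\ge0,\,v_j\in\mathcal V_j}\operatorname{epi}\big(\sum_j\tau_jg_j(\cdot,v_j)\big)^*$ of [8, 23].

**Definition 2.2** (RCCCQ) holds if $\mathcal M$ is closed. The *basic constraint qualification* [13] holds at $\bar x\in\mathcal F$ if every $\ell\in\mathcal N$ with $\ell(\bar x)=0$ belongs to $\mathcal M$. We write (BCQ) if it holds at every point of $\mathcal F$.

The basic constraint qualification is a first-order condition. It says that every normal vector of $\mathcal F$ at $\bar x$ has the form $\sum_j\tau_j\nabla_xg_j(\bar x,v_j)$ with $v_j\in\mathcal V_j$, $\tau_j\ge0$ and $\tau_jg_j(\bar x,v_j)=0$.

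**Lemma 2.1** [8], [23, Lemma 3.1 and Remark 3.1] *We have $\operatorname{cl}\mathcal M=\mathcal N$. Hence (RCCCQ) is equivalent to $\mathcal M=\mathcal N$ and implies (BCQ). It holds if some point satisfies all constraints strictly for all $v_j\in\mathcal V_j$.*

By Farkas' lemma, (RCCCQ) also holds if all constraints are certain and affine.

The optimality condition of [23, Theorem 3.1] at $\bar x$ asks for $\alpha\in\mathbb R^p_+$ with $\sum_i\alpha_i=1$, $u_i\in\mathcal U_i$ and $\lambda_j\in C_j$ such that
$$
\sum_i\alpha_i\big(f_i(\cdot,u_i)-F_i(\bar x)\big)+\sum_j\langle\lambda_j,G_j\rangle\in\Sigma_d^2[x].\tag{2}
$$

**Lemma 2.2** *Fix $p\ge1$. Then (BCQ) holds if and only if, for every choice of the objectives, every robust weakly efficient solution satisfies (2).*

*Proof* Assume (BCQ). A robust weakly efficient $\bar x$ minimizes some convex combination $\sum_i\alpha_iF_i$ over $\mathcal F$. By Danskin's formula, there are $u_i\in\mathcal U_i$ with $f_i(\bar x,u_i)=F_i(\bar x)$ such that
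$$
\ell(x):=-\sum_i\alpha_i\nabla_xf_i(\bar x,u_i)^\top(x-\bar x)
$$
belongs to $\mathcal N$. Thus $\ell\le\sum_j\langle\lambda_j,G_j\rangle$ for some $\lambda_j\in C_j$. By convexity the first sum in (2) is at least $-\ell$. So the polynomial in (2) is nonnegative and SOS-convex, hence a sum of squares.

Conversely, given $\bar x\in\mathcal F$ and $\ell\in\mathcal N$ with $\ell(\bar x)=0$, let all objectives equal $-\ell$. Then (2) gives $\ell\in\mathcal M$. □

Let $\mathcal Y$ be the cone of linear functionals $\Lambda$ on the polynomials of degree at most $d$ that are nonnegative on $\Sigma^2_d[x]$ and satisfy $-\Lambda(G_j)\in K_j$ for all $j$. The following representations are standard. By (1), both are semidefinite systems of polynomial size.

**Lemma 2.3**

(i) *$\ell\in\mathcal M$ if and only if $\sum_j\langle\lambda_j,G_j\rangle-\ell\in\Sigma_d^2[x]$ for some $\lambda_j\in C_j$.*

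(ii) *$\mathcal F=\{\Lambda(x)\mid\Lambda\in\mathcal Y,\ \Lambda(1)=1\}$.*

*Proof* The polynomial in (i) is SOS-convex, so it is nonnegative exactly when it is a sum of squares. In (ii), point evaluations give "$\subseteq$". For "$\supseteq$", substitute $y=\Lambda(x)$ in Definition 2.1 and apply $\Lambda$. This gives Lasserre's inequality [12], $g_j(\Lambda(x),v)\le\Lambda(g_j(\cdot,v))\le0$. □

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding an existential sentence over the reals, and $\forall\mathbb R$ consists of their complements. We have co-NP $\subseteq\forall\mathbb R$. Neither $\forall\mathbb R\subseteq\exists\mathbb R$ nor co-NP $\subseteq\exists\mathbb R$ is known or expected.

Our input is the list of coefficients of the $G_j$, taken from a fixed real number field $\mathbb K$, together with the pencils $B_j$ unless these are fixed. The standing assumptions above are a promise: upper bounds concern inputs that satisfy them, and our reductions produce only such inputs.

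**Lemma 2.4** [20] *Given a semidefinite system, one can write down in polynomial time a second one that is feasible exactly when the first is infeasible. Its coefficients are constants or linear functions of the coefficients of the first.*

Thus both feasibility and infeasibility of an SDP are expressed by existential formulas of polynomial length in its coefficients.

## 3 Tests for the Constraint Qualification

This section introduces the invariant $\nu$ and gives the tests for (RCCCQ).

Let $E$ be a nonempty face of $K$, and let $\pi_E$ be the orthogonal projection onto $\operatorname{span}E$. Put $E^\vee:=E^*\cap\operatorname{span}E$. This is a pointed closed convex cone, so it is generated by its extreme rays. Since $E=K\cap\operatorname{span}E$, the bipolar theorem gives
$$
\operatorname{cl}\pi_E(C)=E^\vee.\tag{3}
$$

**Definition 3.1** A *missing ray* of $E$ is an extreme ray of $E^\vee$ that is not contained in $\pi_E(C)$. We call its nonzero elements *missing*. The supremum over all faces $E$ of the number of missing rays is denoted by $\nu(\mathcal V)$.

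**Remark 3.1** (i) We have $\nu(\mathcal V)=0$ exactly when $C+E^\perp$ is closed for every face $E$, that is, when $K$ is nice.

(ii) Every face is the smallest face $E(z)$ containing some $z\in K$, and the missing rays of $E(z)$ form a semialgebraic family in $z$, defined over $\mathbb Q$. By uniform finiteness, $\nu(\mathcal V)=\infty$ only if a single face has infinitely many missing rays. By Tarski's transfer principle, a face with a missing ray, or with infinitely many, can be chosen with $z$ real algebraic whenever one exists.

For $v\in\mathcal V$, let $R(v):=\mathbb R_+(\mathcal V-v)$ be the cone of feasible directions and $T(v):=\operatorname{cl}R(v)$ the tangent cone. Put $E_v:=K\cap(1,v)^\perp$. The next statement expresses niceness in terms of the corners of $\mathcal V$; compare [18].

**Proposition 3.1**

(i) *The missing rays of $E_v$ correspond to the extreme rays of $T(v)/\operatorname{lin}T(v)$ that are not contained in the image of $R(v)$.*

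(ii) *$\nu(\mathcal V)=0$ if and only if $T(v)=R(v)+\operatorname{lin}T(v)$ for all $v\in\mathcal V$.*

*Proof* (i) The face $E_v$ consists of the functions $v'\mapsto a^\top(v-v')$, where $a$ lies in the normal cone of $\mathcal V$ at $v$. Identify the linear functionals on $\operatorname{span}E_v$ with $\mathbb R^k/\operatorname{lin}T(v)$, letting $D$ act by $a\mapsto-a^\top D$. Then $E_v^\vee$ becomes $T(v)/\operatorname{lin}T(v)$, and the projection of $\tau(1,v')$ becomes the class of $\tau(v'-v)$.

(ii) The exposed faces of $K$ are $K$ and the $E_v$. By (i), the condition says that none of them has a missing ray. It remains to show that all faces are then exposed.

Let $E$ be the smallest exposed face containing a face $E'$. If $E'\ne E$, some nonzero $\mu\in E^\vee$ vanishes on $E'$. Write $\mu=\pi_E\lambda$ with $\lambda\in C$. Then $E\cap\lambda^\perp$ is a smaller exposed face containing $E'$, a contradiction. □

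**Example 3.1** (i) For a polytope, $R(v)$ is closed. For an ellipsoid, $T(v)$ is the whole space or a half-space, and $R(v)$ contains its interior. So $\nu=0$ in both cases. The criterion in Proposition 3.1(ii) also passes to Cartesian products.

(ii) Let $\mathcal V$ be an intersection of finitely many ellipsoids and half-spaces with a common interior point. Its normal cones are polyhedral, so every proper face of $K$ is polyhedral and $\nu(\mathcal V)<\infty$.

Suppose that exactly two of the defining inequalities are active at some $v$, with independent gradients $a_1,a_2$, and that the first defines an ellipsoid. Choose $D$ with $a_1^\top D=0>a_2^\top D$. The only $D'\in R(v)$ with $a_1^\top D'=0$ is $0$, so $D\in T(v)\setminus(R(v)+\operatorname{lin}T(v))$. Hence $\nu(\mathcal V)>0$. This covers half-discs, lenses and balls cut transversally by a box.

(iii) Let $\mathcal V$ be the set of $3\times3$ correlation matrices, and let $v$ be the all-ones matrix. Then $T(v)$ consists of the symmetric $D$ with zero diagonal whose quadratic form is nonnegative on $(1,1,1)^\perp$. Restriction to this plane is a linear isomorphism of $T(v)$ onto the cone of positive semidefinite $2\times2$ matrices.

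If $D$ spans an extreme ray, then $y^\top Dy=0$ for some nonzero $y\perp(1,1,1)$. If $D$ is also a feasible direction, this forces $Dy=0$, so $\det D=2D_{12}D_{13}D_{23}=0$. Only finitely many extreme rays lie in these three planes. Hence $\nu(\mathcal V)=\infty$.

The following lemma is a form of facial reduction [4].

**Lemma 3.1** *Let $x_0\in\mathcal F$, and let $E_j$ be the smallest face of $K_j$ containing $-G_j(x_0)$.*

(i) *If $x_0\in\operatorname{ri}\mathcal F$, then $-G_j(\mathcal F)\subseteq E_j$ and $G_j(\operatorname{aff}\mathcal F)\subseteq\operatorname{span}E_j$ for all $j$.*

(ii) *Let $L\ni x_0$ be an affine subspace with $G_j(L)\subseteq\operatorname{span}E_j$ for all $j$. For every $\ell\in\mathcal N$ there are $\mu_j\in E_j^\vee$ such that $\ell\le\sum_j\langle\mu_j,G_j\rangle$ on $L$.*

*Proof* (i) Given $x\in\mathcal F$, write $x_0=(1-s)x+sx'$ with $x'\in\mathcal F$ and $0<s<1$. By convexity,
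$$
-G_j(x_0)\in(1-s)(-G_j(x))+s(-G_j(x'))+K_j .
$$
Since $E_j$ is a face, $-G_j(x)\in E_j$. The second inclusion follows because $G_j$ is polynomial and $\mathcal F$ has nonempty interior in $\operatorname{aff}\mathcal F$.

(ii) On $L$ we have $\langle\pi_{E_j}\lambda,G_j\rangle=\langle\lambda,G_j\rangle$. By (3), $\langle\mu,G_j\rangle$ is therefore convex on $L$ for every $\mu\in E_j^\vee$. So $-G_j(x)\in E_j$, $j=1,\dots,m$, is a convex conic system on $L$, with solution set $\mathcal F\cap L$. Since $-G_j(x_0)\in\operatorname{ri}E_j$, it satisfies Slater's condition in the space $\prod_j\operatorname{span}E_j$. Lagrange duality [15, Sect. 8.6] provides the $\mu_j$. □

When no ray is missing, closedness is a first-order condition at a single point.

**Theorem 3.1** *Assume that $\nu(\mathcal V_j)=0$ for all $j$. Let $x_0\in\operatorname{ri}\mathcal F$ and $L:=\operatorname{aff}\mathcal F$. The following statements are equivalent:*

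(i) *(RCCCQ) holds.*

(ii) *For every choice of the objectives, every robust weakly efficient solution satisfies (2).*

(iii) *The basic constraint qualification holds at $x_0$.*

(iv) *Every affine function that vanishes on $L$ belongs to $\mathcal M$.*

*In particular, (RCCCQ) holds whenever $\mathcal F$ has an interior point.*

*Proof* Lemmas 2.1 and 2.2 give (i)⇒(ii)⇒(iii), and (iii)⇒(iv) is immediate.

Assume (iv), and let $\ell\in\mathcal N$. Lemma 3.1 provides $\mu_j\in E_j^\vee$ with $\ell\le\sum_j\langle\mu_j,G_j\rangle$ on $L$. Since no ray is missing, $\mu_j=\pi_{E_j}\lambda_j$ for some $\lambda_j\in C_j$. The function
$$
\sigma:=\sum_j\langle\lambda_j,G_j\rangle-\ell
$$
is finite and convex on $\mathbb R^n$ and nonnegative on $L$. By the Hahn–Banach theorem, there is an affine $\ell'\le\sigma$ that vanishes on $L$. Then $\ell+\ell'\in\mathcal M$, and $-\ell'\in\mathcal M$ by (iv). Hence $\ell\in\mathcal M$. □

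For affine constraints, Theorem 3.1 is essentially [19, Theorem 1].

**Example 3.2** Let $\mathcal V$ be the unit disc.

For $g=x^2+(v^1+v^2)x$ in [23, Example 3.1], we have $\mathcal F=\{0\}$, and the active gradients at $0$ fill $[-\sqrt2,\sqrt2]$. So (RCCCQ) holds.

For $g=(v^1+1)x_1+v^2x_2$ in [23, Example 3.2], we have $\mathcal F=\{x\mid x_1\le0=x_2\}$. At $x_0=(-1,0)$ the only active gradient is zero. So (RCCCQ) fails, and (2) fails at $x_0$ for the objective $x_2$. (The particular objectives chosen in that example do satisfy (2) at the origin, with $\alpha=(1/3,2/3)$ and $\lambda=0$.)

The next test does not require $x_0$ or $L$ to be known.

**Theorem 3.2** *Assume that $\nu(\mathcal V_j)=0$ for all $j$. Then (RCCCQ) holds if and only if, for each column $\iota$ of the identity matrix $I_n$, there are $a\in\mathbb R^n$, $b\in\mathbb R$, $\lambda_j^\pm\in C_j$ and $\Lambda,\Lambda'\in\mathcal Y$ such that*
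$$
\sum_j\langle\lambda_j^\pm,G_j\rangle\mp(a^\top x-b)\in\Sigma_d^2[x],\qquad
\Lambda(1)=\Lambda'(1)\ge1,\qquad a+\Lambda(x)-\Lambda'(x)=\iota .\tag{4}
$$
*These $n$ systems form one SDP feasibility problem, which can be written down in polynomial time.*

*Proof* Let $L_0$ be the direction space of $L=\operatorname{aff}\mathcal F$, and let $\mathcal W$ be the space of gradients of the functions in $\operatorname{lin}\mathcal M$. These functions vanish on $L$. Hence $\mathcal W\subseteq L_0^\perp$, with equality exactly when Theorem 3.1(iv) holds.

By Lemma 2.3, the vector $a$ in (4) ranges over $\mathcal W$, and $\Lambda(x)-\Lambda'(x)$ ranges over $\bigcup_{\tau\ge1}\tau(\mathcal F-\mathcal F)=L_0$. So all $n$ systems are feasible exactly when $\mathcal W+L_0=\mathbb R^n$, that is, when $\mathcal W=L_0^\perp$. □

For arbitrary uncertainty sets we have the following upper bound.

**Proposition 3.2** *Deciding (RCCCQ) and deciding (BCQ) both belong to $\forall\mathbb R$.*

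*Proof* (RCCCQ) fails exactly when some affine $\ell$ satisfies $\ell\in\mathcal N$ and $\ell\notin\mathcal M$. The second condition is the infeasibility of the SDP in Lemma 2.3(i). By Lemma 2.3(ii), the first is the infeasibility of
$$
\Lambda\in\mathcal Y,\qquad\Lambda(1)=1,\qquad\begin{pmatrix}\Lambda(\ell)&1\\1&t\end{pmatrix}\succeq0 .
$$
By Lemma 2.4, both conditions are existential formulas of polynomial length in the coefficients of $\ell$. For (BCQ), add the condition that $\ell(\bar x)=0$ for some $\bar x\in\mathcal F$. □

For affine constraints, finitely many missing rays can be checked one by one.

**Theorem 3.3** *Fix $\mathcal V$ with $\nu(\mathcal V)<\infty$. For systems with all $\mathcal V_j=\mathcal V$ and all $G_j$ affine, deciding (RCCCQ) belongs to $\exists\mathbb R\cap\forall\mathbb R$.*

*Proof* By Proposition 3.2, only membership in $\exists\mathbb R$ remains to be shown. Put $r:=\nu(\mathcal V)+2(k+1)$ and
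$$
\Gamma:=\big\{(z,w_1,\dots,w_r)\ \big|\ z\in K,\ E(z)^*=C+\operatorname{cone}\{w_1,\dots,w_r\}\big\}.
$$
This is a fixed semialgebraic set, so it has a fixed quantifier-free description. Every $z\in K$ extends to a point of $\Gamma$: take generators of the missing rays of $E(z)$, a basis of $E(z)^\perp$ with both signs, and zeros.

We claim that (RCCCQ) holds if and only if there are $x_0$ and $w_{ji}$ with
$$
(-G_j(x_0),w_{j1},\dots,w_{jr})\in\Gamma,\qquad\langle w_{ji},G_j\rangle\in\mathcal M\qquad\text{for all }i,j.\tag{5}
$$
By Lemma 2.3(i), this is an existential sentence of polynomial length.

Assume (RCCCQ). Take $x_0\in\operatorname{ri}\mathcal F$ and any $w_{ji}$ satisfying the first condition in (5). Lemma 3.1(i) gives $\langle w_{ji},G_j\rangle\in\mathcal N=\mathcal M$.

Conversely, assume (5) and put $E_j:=E(-G_j(x_0))$. Then $x_0\in\mathcal F$, and $\langle w,G_j\rangle\in\mathcal M$ for all $w\in E_j^*$. Let
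$$
L:=\{x\mid G_j(x)\in\operatorname{span}E_j\text{ for all }j\}.
$$
This affine subspace contains $x_0$ and is cut out by the functions $\langle w,G_j\rangle$ with $w\in E_j^\perp$. Hence $\mathcal M$ contains every affine function that vanishes on $L$.

For $\ell\in\mathcal N$, Lemma 3.1(ii) gives $\mu_j\in E_j^\vee$ such that the affine function $\sum_j\langle\mu_j,G_j\rangle-\ell$ is nonnegative on $L$. It is therefore constant on $L$. So $\ell$ is the sum of $\sum_j\langle\mu_j,G_j\rangle$, a nonpositive constant and a function vanishing on $L$. All three belong to $\mathcal M$. □

## 4 Hardness of the Constraint Qualification

In this section $\mathcal V$ is fixed and all $\mathcal V_j=\mathcal V$. We show that the hypotheses on $\nu$ in Sect. 3 are sharp. Containment of convex sets is known to be co-NP-hard in many forms [11]. Our main step is to use a missing ray to turn a containment question into a question about (RCCCQ).

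Let $E$ be a face of $K$, let $e_1,\dots,e_q\in E$ be a basis of $\operatorname{span}E$, and put $e:=\sum_ie_i\in\operatorname{ri}E$. Let $S=\{\xi\mid c_j(\xi)\le0\text{ for all }j\}$ be nonempty. We assume that the $c_j$ are all affine, or that they are convex quadratic and have a Slater point. Let $Z$ be a polynomial map of degree at most two into $\operatorname{span}E$ such that $\langle\mu,Z\rangle$ is concave for all $\mu\in E^\vee$.

Consider the following system in $(\xi,w)$:
$$
c_j(\xi)\le0,\qquad -w_i\le0,\qquad-\Big\langle(1,v),\,Z(\xi)+\sum_iw_ie_i\Big\rangle\le0\quad\text{for all }v\in\mathcal V.\tag{6}
$$
All constraints are convex of degree at most two, and only the last is uncertain. The system is consistent, since the $w_i$ may be taken large.

**Lemma 4.1**

(i) *If $Z(S)\subseteq E$, then (6) satisfies (RCCCQ).*

(ii) *Suppose that $Z(\xi^*)+\sum_iw_i^*e_i\in E\cap\mu^\perp$, where $\xi^*\in S$, all $w_i^*>0$, and $\mu\in E^\vee$ is missing. Then (6) violates (BCQ).*

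*Proof* (i) The uncertain constraint follows from the certain ones. The characteristic cone of the certain constraints is therefore already $\mathcal N$, by Lemma 2.1 or Farkas' lemma.

(ii) The point $(\xi^*,w^*)$ is feasible. The function $-\langle\mu,Z(\xi)+\sum_iw_ie_i\rangle$ is convex, nonpositive on $\mathcal F$, and zero at this point. So its linearization $\ell$ at this point belongs to $\mathcal N$ and vanishes there.

Suppose that $\ell\in\mathcal M$. Then there are $\tau_j,\kappa_i\ge0$ and $\lambda\in C$ with
$$
\ell(\xi,w)\le\sum_j\tau_jc_j(\xi)-\sum_i\kappa_iw_i-\Big\langle\lambda,Z(\xi)+\sum_iw_ie_i\Big\rangle\qquad\text{for all }(\xi,w).
$$
At $(\xi^*,w^*)$ the left side is zero and each term on the right is nonpositive, so all $\kappa_i=0$. Both sides are affine in $w$, so their coefficients of $w_i$ agree. This gives $\langle\lambda,e_i\rangle=\langle\mu,e_i\rangle$ for all $i$. Thus $\pi_E\lambda=\mu$, although $\mu$ is missing. □

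**Remark 4.1** Let $E$ have a missing ray, and take $S=\mathbb R$ and $Z(\xi)=-\xi e$. Then (6) is an affine system whose feasible set has interior points, and it violates (BCQ). So the conclusion of Theorem 3.1 fails for every $\mathcal V$ with $\nu(\mathcal V)>0$.

**Theorem 4.1** *Let $\nu(\mathcal V)>0$. There is a real number field $\mathbb K$ over which deciding (RCCCQ) and deciding (BCQ) are both $\forall\mathbb R$-complete. They remain so if all constraints are convex quadratic and only one is uncertain.*

*Proof* Membership is Proposition 3.2. By Remark 3.1, there is a face $E$ with a missing ray and a real algebraic basis $e_1,\dots,e_q\in E$. Let $\mathbb K$ contain the coordinates of this basis.

It is $\exists\mathbb R$-complete to decide whether integer polynomials $h_1,\dots,h_r$ of degree at most two have a common zero in the closed unit ball of $\mathbb R^s$ [22, Lemma 3.9]. We may assume $s\ge2$. Put
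$$
\rho:=\min_{\|y\|\le1}\max_i|h_i(y)|.
$$
By [7, Theorem 1], the minimum of $\sum_ih_i^2$ on the ball is zero or at least $(2^{4-s/2}H4^s)^{-s8^s}$. Here $H\ge2s+2$ bounds the coefficients of $\sum_ih_i^2$ in absolute value. So we can compute a polynomially bounded integer $N$ such that
$$
\rho=0\quad\text{or}\quad\rho\ge\delta_N,\qquad\text{where }\delta_i:=2^{-2^i}.
$$

Let $M$ be the sum of the absolute values of all coefficients of the $h_i$. Then the functions $\pm h_i(y)+M\|y\|^2$ are convex. Put $\theta_0:=1/2$, and define $S$ in the variables $\xi=(y,\eta,t,\theta_1,\dots,\theta_N)$ by
$$
\|y\|^2\le\eta\le1,\qquad\pm h_i(y)+M(\|y\|^2-\eta)\le t\quad(i\le r),\qquad\theta_{i-1}^2\le\theta_i\le\tfrac12\quad(i\le N).
$$
A Slater point is given by $y=0$, $\eta=1/2$, $\theta_i=1/3$ and large $t$. Consider the convex quadratic function
$$
\phi(\xi):=\theta_N-\sum_{i=1}^N(\theta_i-\theta_{i-1}^2)-t-M(\eta-\|y\|^2).
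$$

On $S$ we have $t+M(\eta-\|y\|^2)\ge\rho$ and $\delta_i\le\theta_i\le1/2$. Hence
$$
\theta_i-\delta_i=(\theta_i-\theta_{i-1}^2)+(\theta_{i-1}+\delta_{i-1})(\theta_{i-1}-\delta_{i-1})\le(\theta_i-\theta_{i-1}^2)+(\theta_{i-1}-\delta_{i-1}).
$$
Summing over $i$ gives $\phi\le\delta_N-\rho$ on $S$. Equality holds when $y$ attains $\rho$, $\eta=\|y\|^2$, $t=\rho$ and $\theta_i=\delta_i$. Therefore $\phi$ takes a positive value on $S$ exactly when the $h_i$ have a common zero in the ball.

Now form (6) with $Z:=-\phi\,e$. If there is no common zero, then $Z(S)\subseteq E$, and (RCCCQ) holds by Lemma 4.1(i). If there is one, choose $\xi^*\in S$ with $\phi(\xi^*)>0$ and put $w_i^*:=\phi(\xi^*)$. Then $Z(\xi^*)+\sum_iw_i^*e_i=0$, so (BCQ) fails by Lemma 4.1(ii). Since (RCCCQ) implies (BCQ), the reduction works for both problems. □

**Example 4.1** For the half-disc $\mathcal V=\{v\in\mathbb R^2\mid\|v\|\le1,\ v^2\ge0\}$, take $E=E_{(1,0)}$. Its basis consists of the affine functions $1-v^1$ and $v^2$, so $\mathbb K=\mathbb Q$. The uncertain constraint is
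$$
(\phi(\xi)-w_1)(1-v^1)+(\phi(\xi)-w_2)\,v^2\le0\qquad\text{for all }v\in\mathcal V.
$$
Thus cutting a disc in half turns the single SDP (4) into a $\forall\mathbb R$-complete problem.

For affine constraints, the curvature supplied by $\phi$ has to come from $E$ itself. The next lemma shows that infinitely many missing rays always provide it. Its proof uses the fact that $\mathcal V$ is a spectrahedron.

**Lemma 4.2** *Let $E$ have infinitely many missing rays, and let $e\in\operatorname{ri}E$. There are $\varepsilon,c>0$ and an analytic curve $z:[-\varepsilon,\varepsilon]\to E$ such that each $z(t)$ is orthogonal to a missing vector and*
$$
\tfrac12\big(z(t)+z(t')\big)-c\,(t-t')^2e\in E\qquad\text{for all }t,t'\in[-\varepsilon,\varepsilon].\tag{7}
$$
*If $E$ is defined over the real algebraic numbers, the Taylor coefficients of $z$ at $0$ can be taken real algebraic.*

*Proof* The set $\{W\succeq0\mid B^*(W)\in E\}$ is a face of the semidefinite cone. It therefore equals $\{UWU^\top\mid W\succeq0\}$ for some matrix $U$. Put $A(\mu):=U^\top B(\mu)U$. By (1),
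$$
E=\{B^*(UWU^\top)\mid W\succeq0\},\qquad E^\vee=\{\mu\in\operatorname{span}E\mid A(\mu)\succeq0\}.
$$

The missing unit vectors form an infinite semialgebraic set. It contains an injective analytic semialgebraic arc $\mu(t)$ along which $A(\mu(t))$ has constant rank. The orthogonal projector $P(t)$ onto $\ker A(\mu(t))$ is then analytic and semialgebraic.

If $\mu\in E^\vee$ and $A(\mu)P(t)=0$, then $\mu(t)-\tau\mu\in E^\vee$ for small $\tau>0$. Since $\mu(t)$ spans an extreme ray, we obtain, as in [21],
$$
\{\mu\in E^\vee\mid A(\mu)P(t)=0\}=\mathbb R_+\mu(t).\tag{8}
$$
So $P$ is not constant. After a rational shift of the parameter, we may assume $P'(0)\ne0$. Put
$$
z(t):=B^*(UP(t)U^\top)\in E.
$$
For $\mu\in E^\vee$ we have $\langle\mu,z(t)\rangle=\|A(\mu)^{1/2}P(t)\|_F^2$. In particular, $z(t)\perp\mu(t)$. If $E$ is defined over the real algebraic numbers, then $U$ and the arc can be chosen over that field, which proves the last assertion.

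Suppose that (7) fails for all $\varepsilon$ and $c$. Then there are $t_i\ne t_i'$, both tending to $0$, and $\mu_i\in E^\vee$ with $\langle\mu_i,e\rangle=1$, such that the matrices $X_i:=A(\mu_i)^{1/2}$ satisfy
$$
\|X_iP(t_i)\|_F^2+\|X_iP(t_i')\|_F^2=o\big((t_i-t_i')^2\big).
$$
By compactness we may assume $\mu_i\to\mu\ne0$. Let $X:=A(\mu)^{1/2}$. Passing to the limit in $X_iP(t_i)$ and in $X_i(P(t_i)-P(t_i'))/(t_i-t_i')$ gives
$$
XP(0)=0,\qquad XP'(0)=0.
$$
By (8), the first identity makes $\mu$ a positive multiple of $\mu(0)$. So $\ker X$ is the range of $P(0)$. The second identity now gives $PP'=P'$ at $0$, and transposing gives $P'P=P'$. Differentiating $P^2=P$ then yields $P'(0)=2P'(0)$. This contradicts $P'(0)\ne0$. □

**Theorem 4.2** *Let $\nu(\mathcal V)=\infty$. There is a real number field $\mathbb K$ over which deciding (RCCCQ) and deciding (BCQ) are both co-NP-hard, even if all constraints are affine and only one is uncertain.*

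*Proof* By Remark 3.1, some face $E$ with a real algebraic basis $e_1,\dots,e_q\in E$ has infinitely many missing rays. Take $z,\varepsilon,c$ from Lemma 4.2, and write
$$
z(t)=z_0+tz_1+t^2z_2+\sum_ir_i(t)e_i,\qquad|r_i(t)|\le M|t|^3\quad\text{for }|t|\le\varepsilon.
$$
We may take $\varepsilon,c,M$ positive and rational. Let $\mathbb K$ contain the coordinates of the $e_i$ and of $z_0,z_1,z_2$. All these data depend only on $\mathcal V$.

We reduce from PARTITION. Given positive integers $a_1,\dots,a_N$ with sum $\Omega$, it asks whether some subset sums to $\Omega/2$. We first use the construction of Pardalos and Vavasis [16]. Let $S$ be the nonempty polytope of all $\xi=(\beta,\eta)$ with
$$
\beta\in[0,1]^N,\qquad\sum_ia_i\beta_i=\Omega/2,\qquad\max\{0,\beta_i+\beta_j-1\}\le\eta_{ij}\le1\quad(i<j).
$$
Define the linear functions
$$
X:=\sum_i8^{-i}\beta_i,\qquad Y:=\sum_i8^{-2i}\beta_i+2\sum_{i<j}8^{-i-j}\eta_{ij}.
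$$
On $S$ we have $0\le X\le1/7$ and $0\le Y\le1/49$. Put $m_i:=\min\{\beta_i,1-\beta_i\}$. Then $\beta_i(1-\beta_i)\ge m_i/2$ and
$$
\beta_i\beta_j-\eta_{ij}\le\min\{\beta_i\beta_j,(1-\beta_i)(1-\beta_j)\}\le m_i .
$$
Hence
$$
Y-X^2=\sum_i8^{-2i}\beta_i(1-\beta_i)-2\sum_{i<j}8^{-i-j}(\beta_i\beta_j-\eta_{ij})\ge\Big(\frac12-\frac27\Big)\sum_i8^{-2i}m_i\ge0 .
$$
If a partition exists, its indicator vector $\beta$, with $\eta_{ij}=\beta_i\beta_j$, gives $Y=X^2$. If none exists, rounding $\beta$ to a nearest $0/1$ vector shows that $\sum_ia_im_i\ge1/2$. In that case
$$
Y-X^2\ge\gamma:=8^{-2N}/(10\Omega)\qquad\text{on }S.
$$

We now place this picture on a short piece of the curve $z$. Let $\sigma:=\min\{\varepsilon,c\gamma/M\}$, a rational number of polynomial bit length. Form (6) with the affine map
$$
Z(\xi):=z_0+\sigma Xz_1+\sigma^2Yz_2-2M\sigma^3e .
$$
For $\xi\in S$, put $h:=\sqrt{Y-X^2}$ and $t_\pm:=\sigma(X\pm h)$, so that $|t_\pm|\le\sigma$. The mean of $t_+$ and $t_-$ is $\sigma X$, and the mean of their squares is $\sigma^2Y$. Therefore
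$$
Z(\xi)=\tfrac12\big(z(t_+)+z(t_-)\big)-\sum_i\omega_ie_i,\qquad M\sigma^3\le\omega_i\le3M\sigma^3,\tag{9}
$$
where $\omega_i=2M\sigma^3+\tfrac12(r_i(t_+)+r_i(t_-))$.

If no partition exists, then for every $\xi\in S$,
$$
c(t_+-t_-)^2=4c\sigma^2h^2\ge4c\gamma\sigma^2\ge4M\sigma^3\ge\omega_i .
$$
By (7) and (9), $Z(S)\subseteq E$. So (RCCCQ) holds by Lemma 4.1(i).

If a partition exists, choose $\xi^*\in S$ with $h=0$ and put $w_i^*:=\omega_i>0$. By (9),
$$
Z(\xi^*)+\sum_iw_i^*e_i=z(t_+).
$$
This point lies in $E$ and is orthogonal to a missing vector. So (BCQ) fails by Lemma 4.1(ii). □

Closedness of a linear image of the semidefinite cone lies in NP ∩ co-NP in the real number model [19]. The following corollary shows the effect of passing to a slice of that cone.

**Corollary 4.1** *Let $C$ be the cone of positive semidefinite $3\times3$ matrices with equal diagonal entries. Given a rational linear map on $\operatorname{span}C\times\mathbb R^m$, it is co-NP-hard to decide whether the image of $C\times\mathbb R_+^m$ is closed.*

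*Proof* Apply Theorem 4.2 to the set and the face in Example 3.1(iii). In Lemma 4.2, $U$ can be taken rational, and $A$ is then a rational isomorphism of $\operatorname{span}E$ onto the symmetric $2\times2$ matrices. The vector $A^{-1}\big((1,t)^\top(1,t)\big)$ is missing for all but finitely many $t$. For this arc, $P(t)$ is a rational function with rational coefficients, so we may take $\mathbb K=\mathbb Q$.

The characteristic cone of the resulting affine system (6) is generated by a linear image of $C$, the certain constraints and the constant function $-1$. It is therefore a rational linear image of $C\times\mathbb R^m_+$ for a suitable $m$. □

## 5 Conclusions

We have classified the difficulty of verifying (RCCCQ) for consistent systems of fixed degree over a fixed compact spectrahedron with a strictly feasible rational description. Coefficients are allowed in a suitable fixed number field. Unless $\exists\mathbb R=\forall\mathbb R$, the qualification for SOS-convex constraints reduces in polynomial time to SDP feasibility exactly when $\nu(\mathcal V)=0$. In that case it is also necessary for the sum of squares characterization of [23] to hold for all objectives. Unless co-NP $\subseteq\exists\mathbb R$, the problem for affine constraints is co-NP-hard exactly when $\nu(\mathcal V)=\infty$.

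Two questions about affine constraints remain open. When $0<\nu(\mathcal V)<\infty$, we do not know whether the existential test (5) can always be replaced by a single SDP. When $\nu(\mathcal V)=\infty$, our bounds leave a gap between co-NP-hardness and membership in $\forall\mathbb R$.
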